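# The Worst-Case Latent Dimension of Convex Equilibrium Aggregation Is $Nd+2$ for Even Set Sizes $N$

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Aggregation encodes a set as the minimizer of a sum of learned potentials. It was introduced to relieve the latent bottleneck of sum pooling, and we determine how much relief it can give. For sets of $N$ elements from any compact $d$-dimensional subset of Euclidean space, strongly convex potentials are universal with $Nd+2$ latent dimensions. For every $d$ and every even $N$, we exhibit a $d$-dimensional polyhedron on which this number is exactly optimal, even among nonconvex potentials that have a unique minimizer on every weighted set. Sum pooling needs at least $2(N-1)d+1$ dimensions on the same polyhedron. When minimization is replaced by $T$ gradient steps in dimension $M$, the condition $(T-\tfrac12)M\ge Nd+1$ is sufficient, and $TM\ge Nd+2$ is necessary on that polyhedron. This determines the worst-case number of steps to within one, and exactly when $M\le2$. On ordinary cubes of dimension $d=2^a+1$, the lower bounds hold up to a factor tending to one as $N$ and $d$ grow. The results concern dimensions and step counts, with no restriction on network size or numerical precision.

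## 1 Introduction

A neural network that reads a set must at some point compress it into one vector. The standard choice is Deep Sets [Zaheer et al., 2017],

$$\phi(X)=\rho\Big(\sum_{i=1}^N f(x_i)\Big),\qquad f(x)\in\mathbb R^M.$$

For $N$ scalar inputs, this model approximates all continuous set functions exactly when $M\ge N$ [Wagstaff et al., 2022]. For inputs in $[0,1]^d$, dimension $2Nd+1$ is sufficient [Dym and Gortler, 2025] and $(N-1)d$ is necessary [Syed et al., 2026].

Bartunov et al. [2022] proposed replacing the sum by the solution of an optimization problem. They proved that their method, Equilibrium Aggregation, is universal for scalar inputs with $M=N$, and left open whether a smaller latent space could suffice. The broader question is how much optimization gains over pooling.

Lower bounds for pooling do not transfer directly. They use the fact that two sets with equal encodings still have equal encodings after the same element is added to both. This fails for an equilibrium, because the new element changes what the others contribute.

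We give an exact answer for even $N$, in the worst case over input spaces of dimension $d$.

- Convex Equilibrium Aggregation needs exactly $Nd+2$ latent dimensions. For large $N$, this is half of what sum pooling needs.
- The count cannot be lowered by nonconvex potentials whose minimizers are unique on weighted sets, or by stacking such layers.
- Gradient descent can reuse its latent space, but dimension times number of steps must still reach $Nd+2$. At most one further step suffices.

The upper bounds come from a Kolmogorov-type superposition theorem in which feeding the pooled values back to the elements halves the number of inner functions. The lower bounds come from a convexity property that minimizers share with gradient trajectories. We also prove lower bounds on cubes, which are asymptotically sharp when $d-1$ is a large power of two. We do not determine the optimal dimension for inputs in an interval.

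## 2 Equilibrium aggregation

Let $\mathcal X$ be a compact subset of a Euclidean space, with covering dimension at most $d$, where $d\ge1$. For cubes, manifolds and polyhedra this is the usual dimension. Let $\mathcal S_N$ be the space of $N$-element multisets in $\mathcal X$, that is, $\mathcal X^N$ modulo permutations.

We regard multisets as measures, so $A+B$ is their union and $2A$ repeats each element of $A$. A *weighted set* is a finitely supported nonnegative measure of total mass $N$. Weighted sets carry the weak topology.

Fix $\lambda>0$. A *potential* is a continuous function $F:\mathcal X\times\mathbb R^M\to[0,\infty)$. Its energy is

$$E(X,y)=\lambda\|y\|^2+\sum_{i=1}^N F(x_i,y),\tag{1}$$

with the corresponding weighted sum for a weighted set. Convexity and smoothness of $F$ refer to $y$, and derivatives are required to be jointly continuous. There are two versions of the model.

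**Exact aggregation** returns $\rho(\arg\min_yE(X,y))$. We call $F$ *well-posed* if the minimizer is unique for every weighted set. Every convex potential is well-posed.

**Unrolled aggregation** fixes a step size $\alpha>0$ and returns $\rho(y^T)$, where

$$y^0=0,\qquad y^{t+1}=y^t-\alpha\nabla_yE(X,y^t).\tag{2}$$

Here $F$ is continuously differentiable, may be nonconvex, and is the same at every step.

A class of models is *universal* if it approximates every continuous $\psi:\mathcal S_N\to\mathbb R$ uniformly. The potential and the continuous readout $\rho$ may depend on the target and the accuracy. As in Bartunov et al. [2022], we treat the component networks as arbitrary functions of the stated regularity.

Let $\hat d$ be the least power of two with $\hat d\ge d$, and let $\nu(k)$ count the ones in the binary expansion of $k$. Put

$$b(k,d)=dk+(\hat d-d)\big(k-\nu(k)\big).$$

| Aggregation | Sufficient on every $\mathcal X$ | Necessary on the worst $\mathcal X$ | Necessary on $[0,1]^d$ |
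|---|---|---|---|
| Sum | $M=2Nd+1$ | $M\ge2(N-1)d+1$ | $M\ge b(N-1,d)$ |
| Exact, convex or well-posed | $M=Nd+2$ | $M\ge Nd+2$ | $M\ge b(N/2,d)$ |
| Unrolled, $T$ steps | $(T-\frac12)M\ge Nd+1$ | $TM\ge Nd+2$ | $TM\ge b(N/2,d)$ |

*Table 1: Conditions for universality proved below. The lower bounds in the last two rows assume even $N$.*

## 3 Universal Function Approximation on Sets

### 3.1 Superposition with feedback

We use the following theorem of Ostrand [1965]. For every $m\ge d+1$ and $\delta>0$, there are $m$ finite families of open subsets of $\mathcal X$, called *cells*, such that:

- every cell has diameter less than $\delta$;
- cells in the same family have disjoint closures;
- each point is missed by at most $d$ families.

**Theorem 1.** *Let $m=m_1+m_2$, where $m_1,m_2\ge0$ are integers with $m_1+m_2/2>Nd$. There are continuous $f_1,\dots,f_m:\mathcal X\to\mathbb R$ such that, with $s_j(X)=\sum_i f_j(x_i)$, every continuous $\psi:\mathcal S_N\to\mathbb R$ can be written as*

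$$\psi(X)=\sum_{j\le m_1}\sum_{i=1}^N g_j\big(x_i,s_j(X)\big)+\sum_{j>m_1}h_j\big(s_j(X)\big),\tag{3}$$

*with bounded continuous $g_j$ and $h_j$.*

Each pooled value will propose a sign for $\psi(X)$. Feedback allows an element that corrupts the value to cancel its vote.

**Proof.** Write $L_f\theta$ for the right side of (3). Here $\theta$ is the list of outer functions, normed by their largest supremum norm. For $\|\psi\|_\infty\le1$, define

$$\mathcal O_\psi=\Big\{f\in C(\mathcal X)^m:\ \|\psi-L_f\theta\|_\infty<1-\tfrac1{17m}\text{ for some }\|\theta\|\le1\Big\}.$$

This set is open, by uniform continuity of the outer functions on compact sets. We show that it is dense.

Fix any $f^0$ and take Ostrand families with small $\delta$. By the Tietze theorem, we can choose $f_j$ constant on each cell of family $j$, with these constants linearly independent over $\mathbb Q$. By decreasing $\delta$, we can make $f$ arbitrarily close to $f^0$.

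Call $X$ *valid for $j$* if family $j$ covers all its elements. On valid multisets, $s_j$ takes finitely many values and determines the number of elements in each cell. For small $\delta$, two valid multisets with equal $s_j$ therefore have $\psi$-values differing by less than one. Hence there is a continuous $\sigma_j:\mathbb R\to[-1,1]$ such that, for valid $X$,

$$\sigma_j(s_j(X))=\begin{cases}1&\text{if }\psi(X)\ge\frac12,\\-1&\text{if }\psi(X)\le-\frac12.\end{cases}$$

The set missed by family $j$ is closed, and any $d+1$ of these sets have empty intersection. By compactness, the same holds for sufficiently small neighbourhoods of them. We can therefore choose continuous $c_j:\mathcal X\to[0,1]$, equal to one on the set missed by family $j$, with $\sum_jc_j\le d$.

Put $r_j(X)=\sum_i c_j(x_i)$. Then $\sum_jr_j\le Nd$, and $r_j(X)<1$ implies that $X$ is valid for $j$. Consider

$$Q=\sum_{j\le m_1}(1-r_j)\,\sigma_j(s_j)+\frac12\sum_{j>m_1}\sigma_j(s_j).$$

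This has the form (3), with $g_j(x,s)=(1/N-c_j(x))\sigma_j(s)$. Moreover $|Q|\le m+Nd\le2m$.

Suppose $\psi(X)\ge\frac12$. If $r_j<1$, then $\sigma_j(s_j)=1$. If $r_j\ge1$, we still have $|\sigma_j|\le1$. In both cases the $j$th term of $Q$ is at least $1-r_j$ for $j\le m_1$, and at least $\frac12-r_j$ for $j>m_1$. Thus

$$Q(X)\ge m_1+m_2/2-Nd\ge\tfrac12.$$

Likewise $Q\le-\frac12$ wherever $\psi\le-\frac12$. Everywhere else, $|\psi-Q/(8m)|\le\frac34$. It follows that

$$\|\psi-Q/(8m)\|_\infty\le1-\tfrac1{16m},$$

so $f\in\mathcal O_\psi$.

By Baire's theorem, one $f$ lies in $\mathcal O_\psi$ for all $\psi$ in a countable dense subset of the unit ball. By density and scaling, every $\psi$ then admits $\|\theta\|\le\|\psi\|_\infty$ with

$$\|\psi-L_f\theta\|_\infty\le\big(1-\tfrac1{18m}\big)\|\psi\|_\infty.$$

Apply this repeatedly to the residual. The outer functions form a uniformly convergent series, whose sum satisfies (3). ∎

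In the next two proofs, we cut off and mollify each $g_j$ in its second argument. It becomes smooth and compactly supported in that argument, and (3) acquires an arbitrarily small uniform error.

### 3.2 Universality of convex potentials

**Theorem 2.** *For every $N$ and every $\mathcal X$ of dimension at most $d$, exact aggregation is universal with $M=Nd+2$. The potential can be smooth and strongly convex, and the readout can be the last coordinate.*

**Proof.** Apply Theorem 1 with $m_1=Nd+1$ and $m_2=0$. Put

$$g(x,u)=\sum_jg_j(x,u_j),\qquad G_X(u)=\sum_i g(x_i,u).$$

Then $G_X(s(X))$ approximates $\psi(X)$.

Fix a smooth compactly supported $\chi_0$ that equals the identity on $[-1,1]$, and let $\chi(z)=R\chi_0(z/R)$. Take $R$ so large that

$$N\|g\|_\infty\|\chi''\|_\infty\le\tfrac12,\qquad N\|g\|_\infty\|\chi_0'\|_\infty<R.$$

For $y=(u,z)\in\mathbb R^{Nd+1}\times\mathbb R$, define

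$$F_0(x,y)=\frac\Lambda2\|u-Nf(x)\|^2+\frac{z^2}2-N\chi(z)g(x,u).$$

The $zz$ entry of its Hessian is at least $\frac12$. The mixed block is bounded independently of $\Lambda$, and the $uu$ block is $\Lambda I$ plus a bounded matrix. For large $\Lambda$, the Hessian is therefore at least $I/4$ everywhere.

The minimizer of $\sum_iF_0(x_i,y)$ satisfies

$$u-s(X)=\Lambda^{-1}\chi(z)\nabla G_X(u),\qquad z=\chi'(z)G_X(u).$$

The second equation gives $|z|<R$, and hence $z=G_X(u)$. The first then shows that $z\to G_X(s(X))$ uniformly in $X$ as $\Lambda\to\infty$.

Finally, take $F=\beta F_0-\lambda\|y\|^2/N+c$. Choose $\beta$ large enough to make $F$ strongly convex, and then $c$ large enough to make it nonnegative. Its energy (1) has the same minimizer. ∎

### 3.3 Universality with finitely many steps

Gradient descent can compute the inner sums $M$ at a time. We store the running total of (3) as a small displacement of the first coordinate, so that it needs its own dimension only in the last step.

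**Theorem 3.** *For every $N$ and every $\mathcal X$ of dimension at most $d$, unrolled aggregation with smooth, possibly nonconvex potentials is universal whenever $(T-\frac12)M\ge Nd+1$.*

**Proof.** Theorem 1 applies with $m_1=(T-1)M$ and $m_2=M-1$. Group the first $m_1$ inner functions into maps $f^1,\dots,f^{T-1}:\mathcal X\to\mathbb R^M$. Let $f^T$ have first coordinate zero, followed by the remaining $M-1$ inner functions.

With $s^t=\sum_i f^t(x_i)$, and after regrouping the outer functions, the target is approximated by

$$\sum_{t=1}^{T-1}\sum_i g^t(x_i,s^t)+\sum_{j=2}^M h_j(s^T_j).\tag{4}$$

Set $f^0=0$ and $g^0=0$. Let $R$ bound every $\|s^t\|$. Choose centres $p^0=0,p^1,\dots,p^T$ whose closed balls of radius $R+1$ are disjoint. On the ball about $p^t$, for $t<T$, write $u=y-p^t$ and define

$$H(x,y)=\Big\langle\frac{p^{t+1}}N+f^{t+1}(x),y\Big\rangle+\frac{u_1^2}{2N}-u_1f^t_1(x)+\eta\int_0^{u_1}g^t\big(x,(v,u_2,\dots,u_M)\big)\,dv,$$

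where $\eta>0$ is small. On these balls put

$$F(x,y)=\frac1\alpha\Big(\frac{\|y\|^2}{2N}-H(x,y)\Big)-\frac\lambda N\|y\|^2.$$

Extend $F$ using smooth cutoffs, and add a constant to make it nonnegative. Inside the balls, iteration (2) becomes $y^{t+1}=\sum_i\nabla_yH(x_i,y^t)$.

Let $e^t=y^t-p^t-s^t$, so that $e^0=0$. As long as $\|e^t\|<1$, differentiation gives

$$e^{t+1}_1=e^t_1+\eta\sum_i g^t(x_i,s^t+e^t),\qquad e^{t+1}_j=O(\eta)\quad(j\ge2).$$

The constants are independent of $X$ and $\eta$. For small $\eta$, induction gives $e^t=O(\eta)$ for all $t\le T$. Consequently,

$$e_1^T/\eta=\sum_{t=1}^{T-1}\sum_i g^t(x_i,s^t)+O(\eta).$$

Use the readout

$$\rho(y)=\frac{y_1-p_1^T}\eta+\sum_{j=2}^M h_j(y_j-p_j^T).$$

Since $s_1^T=0$, the output converges uniformly to (4) as $\eta\to0$. ∎

### 3.4 Optimality

Call a map $\Phi$ from weighted sets to $\mathbb R^m$ a *consistent encoder of dimension $m$* if it is continuous and its level sets are convex. In other words, when two inputs have the same encoding, so does every mixture of them.

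**Lemma 4.** *Well-posed exact aggregation is a readout of a consistent encoder of dimension $M$. Unrolled aggregation is a readout of one of dimension $TM$.*

**Proof.** The energy is affine in the input measure, so a common minimizer for two inputs also minimizes the energy of every mixture. Uniqueness gives convex level sets. All minimizers lie in a fixed ball, because they satisfy $\lambda\|y\|^2\le E(X,0)$. Limits of minimizers are minimizers, so uniqueness also gives continuity.

For unrolled aggregation, let $\Phi$ list the $T$ gradients in (2). This map is continuous. Suppose two inputs give the same list. By induction, any mixture of them visits the same iterates and receives the same gradients, since the gradient at a fixed point is affine in the input. ∎

The same induction covers momentum, and any solver whose next query depends continuously on the earlier gradients. It also covers stacks of well-posed aggregation layers whose potentials depend continuously on earlier outputs. In that case $m$ is the total latent dimension of the stack.

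**Theorem 5.** *For every $d\ge1$ and even $N\ge2$, there are a compact $d$-dimensional polyhedron $\mathcal X_{N,d}$ and a continuous target $\psi:\mathcal S_N\to[0,1]$ such that*

$$\sup_{X\in\mathcal S_N}|\psi(X)-\rho(\Phi(X))|\ge\tfrac12$$

*for every consistent encoder $\Phi$ of dimension at most $Nd+1$ and every function $\rho$.*

Below the threshold, then, no such model improves on the constant prediction $\frac12$.

All homology has coefficients in $\mathbb F_2$. In a space with a free involution $\tau$, a *ladder of height $h$* is a sequence of singular chains $c_0,\dots,c_h$, where $c_0$ is a point and

$$\partial c_j=c_{j-1}+\tau c_{j-1}.$$

The next lemma is the homological Borsuk–Ulam argument [Walker, 1983].

**Lemma 6.** *If $\mathbb R^m\setminus\{0\}$, with the antipodal involution, has a ladder of height $h$, then $m\ge h+1$.*

**Proof.** Let $\pi$ be the quotient map. Each $\pi c_j$ is a cycle. The connecting homomorphism in the transfer sequence of this double cover sends $[\pi c_j]$ to $[\pi c_{j-1}]$. Since $[\pi c_0]\ne0$, we get $[\pi c_h]\ne0$. The quotient is homotopy equivalent to $\mathbb{RP}^{m-1}$, so $h\le m-1$. ∎

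**Proof of Theorem 5.**

*Step 1: the space and the target.* Realize $K_{3,3}$ as a subgraph $\Gamma_0$ of the edge graph of a 5-simplex. Let $\delta$ be the least distance between two disjoint closed cells (vertices or edges) of $\Gamma_0$.

Subdivide the simplex into simplices of diameter at most $\delta/2$, and let $\Gamma$ be the resulting edge graph. It is connected and contains $\Gamma_0$ as a subset. Since the simplex is contractible, $H_1(\Gamma)$ is generated by boundaries of the small triangles. Set

$$\mathcal X_{N,d}=\{1,\dots,N\}\times\Gamma^d.$$

Put $k=N/2$ and $q=kd$. Identify $A\in\Gamma^q$ with a multiset having one element in each of the first $k$ components of $\mathcal X_{N,d}$. Let $|A-B|$ be the largest of the $q$ coordinate distances. This number depends only on the multiset $A+B$. Hence

$$V_0=\{A+B:|A-B|\le\delta/2\},\qquad V_1=\{A+B:|A-B|\ge\delta\}$$

are disjoint compact subsets of $\mathcal S_N$. Choose a continuous $\psi:\mathcal S_N\to[0,1]$ equal to zero on $V_0$ and one on $V_1$. Finally, let

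$$\Omega=\{(A,B):|A-B|\ge\delta\},\qquad\tau(A,B)=(B,A).$$

*Step 2: $\Omega$ has a ladder of height $2q$.* Name the two sides of $\Gamma_0$ as $\{o,o',o''\}$ and $\{1,2,3\}$. Let $e_i,e_i',e_i''$ be the edges joining $i$ to $o,o',o''$, respectively. Consider the cellular chains

$$D=\sum_{i\ne j}e_i\times e_j,\qquad U=\sum_{i\ne j}(e_i+e_i')\times(e_j+e_j'').$$

The six squares of $D$ form a disc around $(o,o)$, in the cyclic order

$$(1,2),\ (3,2),\ (3,1),\ (2,1),\ (2,3),\ (1,3).$$

Exchanging the two factors acts as a half-turn. The product $D^q$ is therefore a $2q$-ball on which $\tau$ acts antipodally. Each cell of $\partial D$ is a product of disjoint closed cells of $\Gamma_0$. Thus the sphere $\Sigma=\partial(D^q)$ lies in $\Omega$.

We have $\partial(e_i+e_i')=o+o'$ and $\partial(e_j+e_j'')=o+o''$. Every term of $\partial U$ occurs twice, so $U$ is a cycle. Also, every square in $U+D$ is a product of disjoint closed edges.

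Each cell of $U^q+D^q$ has a factor from $U+D$, so this chain lies in $\Omega$. Its boundary is the fundamental cycle of $\Sigma$. Hence every $(2q-1)$-cycle in $\Sigma$ bounds in $\Omega$.

The reduced homology of $\Sigma$ vanishes below degree $2q-1$, so we can successively choose a ladder $c_0,\dots,c_{2q-1}$ in $\Sigma$. The cycle $c_{2q-1}+\tau c_{2q-1}$ bounds a chain $c_{2q}$ in $\Omega$, which completes this step.

*Step 3: an accurate encoder gives an odd map.* Suppose a consistent encoder $\Phi$ of dimension $m$ achieves error less than $\frac12$. Then

$$\Phi(V_0)\cap\Phi(V_1)=\varnothing.\tag{5}$$

For $(A,B)\in\Omega$ and $0\le t\le1$, define

$$u_t(A,B)=\Phi(2A)-\Phi\big(tA+(2-t)B\big).$$

The identity

$$A+B=\frac{1-t}{2-t}\,(2A)+\frac1{2-t}\,\big(tA+(2-t)B\big)$$

shows that $u_t(A,B)=0$ would imply $\Phi(A+B)=\Phi(2A)$. This contradicts (5). Thus $u_t$ is a homotopy of maps $\Omega\to\mathbb R^m\setminus\{0\}$.

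The map $u_0(A,B)=\Phi(2A)-\Phi(2B)$ is odd. It carries our ladder to a ladder of height $2q$ in $\mathbb R^m\setminus\{0\}$.

*Step 4: the ladder extends once more.* We first show that the doubling map

$$\iota:\Gamma^q\to V_0,\qquad A\mapsto2A,$$

vanishes on homology in positive degrees. By the Künneth theorem, this homology is spanned by classes of products $C\times W$. Here $C$ is the boundary of a small triangle in one coordinate, and $W$ is a torus or a point in the other coordinates.

Unordered pairs of points of the circle $C$ form a Möbius band, whose boundary consists of the pairs $\{c,c\}$. The formula

$$(\{c,c'\},w)\longmapsto(c,w)+(c',w),$$

in which the sum is a union of multisets, maps this band times $W$ into $V_0$, because $C$ has diameter at most $\delta/2$. On the boundary it equals $\iota|_{C\times W}$. This proves the claim.

Now consider the cycle $z=c_{2q}+\tau c_{2q}$. The map $u_1$ factors as

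$$\Omega\xrightarrow{\ (A,B)\mapsto(A,A+B)\ }\Gamma^q\times V_1\xrightarrow{\ \iota\times\mathrm{id}\ }V_0\times V_1\xrightarrow{\ (X,Z)\mapsto\Phi(X)-\Phi(Z)\ }\mathbb R^m\setminus\{0\}.$$

The last arrow is well-defined by (5). Decompose the image of $[z]$ under the first arrow in

$$\bigoplus_iH_i(\Gamma^q)\otimes H_{2q-i}(V_1).$$

The second arrow kills all terms with $i>0$. Since $\Gamma^q$ is connected, the term with $i=0$ is the image of $[z]$ under $(A,B)\mapsto A+B$. This map is invariant under $\tau$, so the two halves of $z$ cancel. Thus $(u_1)_*[z]=0$.

By homotopy, $(u_0)_*[z]=0$ as well. A chain bounding $u_0z$ extends the ladder to height $2q+1$. Lemma 6 gives $m\ge2q+2=Nd+2$. ∎

Combining Theorems 2, 3 and 5 with Lemma 4 gives the main result.

**Corollary 7.** *Let $N$ be even. The least latent dimension for which convex, or well-posed, exact aggregation is universal on every $\mathcal X$ of dimension at most $d$ is $Nd+2$. For unrolled aggregation in dimension $M$, the least number of steps $T^*$ giving universality on every such space satisfies*

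$$\Big\lceil\frac{Nd+2}M\Big\rceil\le T^*\le\Big\lceil\frac{Nd+1}M+\frac12\Big\rceil.$$

*These bounds differ by at most one and agree for $M=1,2$.*

By the Tietze theorem, the lower bounds pass to any space containing a copy of $\mathcal X_{N,d}$. The $d$-dimensional Menger compactum contains every compact $d$-dimensional polyhedron, so it serves for all even $N$ at once. For odd $N\ge3$, holding one element fixed gives the lower bound $(N-1)d+2$.

### 3.5 Inputs from a cube

Theorem 5 uses branching in the input space. In a cube, the freedom of points to exchange positions creates a similar obstruction.

**Lemma 8.** *Let $k,d\ge1$. There is a compact set $\Omega$ of ordered pairs of $k$-element multisets in $[0,1]^d$, invariant under exchange, with two properties:*

1. *For every $(A,B)\in\Omega$, some element of $A+B$ has multiplicity one.*
2. *A continuous odd map $\Omega\to\mathbb R^m\setminus\{0\}$ can exist only if $m\ge b(k,d)$.*

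The proof is in Appendix A.

**Theorem 9.** *Let $\mathcal X=[0,1]^d$ and let $N$ be even. There is a continuous $[0,1]$-valued target on which every readout of a consistent encoder of dimension less than $b(N/2,d)$ has uniform error at least $\frac12$.*

**Proof.** Take $\Omega$ from Lemma 8 with $k=N/2$. By its first property, the compact set of all multisets $2A$ is disjoint from $\{A+B:(A,B)\in\Omega\}$. Choose $\psi$ equal to zero on the former and one on the latter.

If the error is less than $\frac12$, consistency forces $\Phi(2A)\ne\Phi(2B)$ throughout $\Omega$, since $A+B$ is the midpoint of $2A$ and $2B$. The difference of these encodings is an odd map, and the second property applies. ∎

In particular, for $d=2^a+1$ and even $N$, the optimal dimension $M^*$ of convex aggregation on the cube satisfies

$$N(d-1)-(d-2)\nu(N)\le M^*\le Nd+2.$$

Thus $M^*/(Nd)\to1$ as $N$ and $a$ both tend to infinity.

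### 3.6 Comparison to Deep Sets

**Theorem 10.** *Sum pooling is universal with $M=2Nd+1$ on every $\mathcal X$ of dimension at most $d$. For $N\ge2$, it requires $M\ge2(N-1)d+1$ on $\{1,\dots,N\}\times\Gamma^d$, and $M\ge b(N-1,d)$ on $[0,1]^d$.*

**Proof.** Sufficiency is Theorem 1 with $m_1=0$.

For necessity we follow Syed et al. [2026] in using one element as a selector. On the polyhedron, take the set $\Omega$ from the proof of Theorem 5, now with $k=N-1$. Step 2 applies unchanged and gives a ladder of height $2(N-1)d$. On the cube, apply Lemma 8 with $k=N-1$ inside a smaller cube. In both cases $\Omega$ is a compact set of pairs of distinct multisets, supported in a closed subset $\mathcal X'$ with infinite complement.

By compactness, there are finitely many continuous $[0,1]$-valued functions $\varphi_l$ such that each $(A,B)\in\Omega$ has $\varphi_l(A)=0$ and $\varphi_l(B)=1$ for some $l$. Choose distinct points $a_l\notin\mathcal X'$. Set

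$$\psi(A+\{a_l\})=\varphi_l(A)$$

for $A$ supported in $\mathcal X'$, and extend $\psi$ continuously.

If sum pooling approximates $\psi$ with error less than $\frac12$, then $\sum_{x\in A}f(x)-\sum_{x\in B}f(x)$ cannot vanish on $\Omega$. This map is odd. Lemmas 6 and 8 give the respective bounds. ∎

For example, take $100$ elements of $[0,1]^{257}$. Sum pooling needs at least $49{,}668$ dimensions. The optimal dimension for convex Equilibrium Aggregation lies between $24{,}835$ and $25{,}702$.

## 4 Related Work

### 4.1 Aggregation functions

The closest results are the universality theorem of Bartunov et al. [2022] and the pooling lower bounds of Wagstaff et al. [2022] and Syed et al. [2026]. The latter two papers use the Borsuk–Ulam theorem to force a collision between separated compact sets. We follow that strategy, with convexity of level sets in place of additivity. We know of no published lower bound for universality of Equilibrium Aggregation.

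Convexity of level sets is a classical necessary condition for eliciting a statistic by loss minimization [Osband, 1985]. Frongillo and Kash [2021] study the dimension needed for elicitation over classes of distributions. Our targets need only be approximated, and only on samples of one fixed size.

### 4.2 Superposition theorems

Kolmogorov [1957] represents functions of $n$ variables with $2n+1$ inner sums. Ostrand [1965] extends this to products of compact metric spaces, and Sternfeld [1985] proves that the count is optimal for $n\ge2$. The proof of Theorem 1 uses Ostrand's covers and the Baire category argument of Kahane [1975]. Its new ingredient is the factor $1-r_j$, which lets $Nd+1$ sums with feedback do the work of $2Nd+1$ ordinary sums.

### 4.3 Embedding obstructions

Step 2 of Theorem 5 is a chain-level version of the van Kampen obstruction for products of nonplanar graphs, whose nonembeddability is due to Skopenkov [2003]. Steps 3 and 4 connect it to aggregation and supply the additional dimension needed for an exact result.

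Lemma 8 combines the classical Stiefel–Whitney obstruction with the iterated configuration manifolds studied by Karasev [2010] and Blagojević et al. [2021]. The Euler class computation in its proof is the one underlying the Borsuk–Ulam theorem of Gromov [2003].

## 5 Discussion and Conclusion

For even set sizes, in the worst case over $d$-dimensional inputs, convex Equilibrium Aggregation attains the smallest dimension of any consistent encoder. Its advantage over sum pooling tends to a factor of two as the set grows. Unrolled nonconvex aggregation can use much smaller latent spaces, at a cost in steps that Corollary 7 determines to within one.

The exact worst-case dimension for odd $N$ is not settled here, and neither is the optimum on a given cube. For the interval and even $N$, Theorem 9 and the result of Bartunov et al. place it between $N/2$ and $N$. Our constructions also use fine partitions and large scale separations. Whether their savings can be reached with moderate network size and precision, or by training, remains open.

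## Appendix A: Proof of Lemma 8

Cohomology has coefficients in $\mathbb F_2$, and $w$ denotes the total Stiefel–Whitney class.

We construct a closed manifold $Y$ parametrizing configurations of $k$ distinct points in the open cube. Let $\xi$ be the rank-$k$ bundle whose fibre consists of real functions on the configuration. The $d$-fold sum $d\xi$ consists of displacements of its points. We will arrange that

$$w(d\xi)^{-1}\text{ has a nonzero component in degree }\ell=(\hat d-d)(k-\nu(k)).\tag{6}$$

If $d=\hat d$, a single configuration suffices. In constructing $Y$, we may therefore assume $d\ge3$.

**Powers of two.** Let $Y_1$ be a point, representing the origin. Define recursively

$$Y_{2n}=\big(S^{d-1}\times Y_n\times Y_n\big)\big/\big((v,A,B)\sim(-v,B,A)\big).$$

The point $[v,A,B]$ represents the union of the translates $v/2+A/4$ and $-v/2+B/4$, where $A/4$ means scaling the points of $A$. These are $2n$ distinct points in the unit ball. Each $Y_n$ is a connected closed manifold of dimension $(d-1)(n-1)$.

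The manifold $Y_{2n}$ fibres over $\mathbb{RP}^{d-1}$. Let $\gamma$ be the pullback of the tautological line bundle, and put $t=w_1(\gamma)$, so that $t^d=0$. A bundle $\zeta$ on $Y_n$ gives a bundle $P\zeta$ on $Y_{2n}$ with fibre $\zeta_A\oplus\zeta_B$. Writing $\xi_n$ for the function bundle on $Y_n$, we have $\xi_{2n}=P\xi_n$.

We use Steenrod's natural isomorphism

$$H^*\big(S^\infty\times_{\mathbb Z/2}Z^2\big)\cong H^*\big(\mathbb Z/2;H^*(Z)^{\otimes2}\big)$$

for CW complexes $Z$ of finite type [Steenrod and Epstein, 1962]. It implies that two maps agreeing in cohomology still agree in cohomology after this construction.

If $\zeta$ has rank $r$ and $w(\zeta)=1$, its classifying map agrees in cohomology with a constant map. Hence $P\zeta$ has the same Stiefel–Whitney classes as it would if $\zeta$ were trivial, which gives $w(P\zeta)=(1+t)^r$. Apply this inductively to $\zeta=\hat d\,\xi_n$. Since $(1+t)^{\hat d}=1+t^{\hat d}=1$, we obtain

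$$w(\xi_n)^{\hat d}=1.\tag{7}$$

Let $\bar\xi_n\subset\xi_n$ be the subbundle of functions with sum zero. Its complement is trivial, so its top class is $\epsilon_n=w_{n-1}(\xi_n)$. The splitting $\bar\xi_{2n}=\gamma\oplus P\bar\xi_n$ gives

$$\epsilon_{2n}=t\,w_{2n-2}(P\bar\xi_n).$$

The class $t^{d-1}$ is Poincaré dual to a fibre $Y_n\times Y_n$, on which the second factor restricts to $\epsilon_n\times\epsilon_n$. Starting from $\epsilon_1=1$, induction gives

$$\big\langle\epsilon_{2n}^{d-1},[Y_{2n}]\big\rangle=\big\langle\epsilon_n^{d-1},[Y_n]\big\rangle^2=1.\tag{8}$$

**General $k$.** Let $Y$ be the product of the manifolds $Y_n$ over the powers of two in the binary expansion of $k$. Place their configurations in disjoint balls inside the cube.

By (7), $w(d\xi)^{-1}=w(\xi)^{\hat d-d}$. Its component in degree $\ell$ is the cross product of the classes $\epsilon_n^{\hat d-d}$. Each is nonzero by (8), since $\hat d-d\le d-1$. This proves (6).

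**The pairs.** A point of the sphere bundle $S(d\xi)$ is a configuration $\{a_i\}$ together with displacements $v_i$ satisfying $\sum_i\|v_i\|^2=1$. Send it to the pair

$$A=\{a_i+\eta v_i\},\qquad B=\{a_i-\eta v_i\}.$$

By compactness, one sufficiently small $\eta>0$ makes the closed $\eta$-balls about the $a_i$ disjoint and contained in the cube, for every configuration in $Y$. Let $\Omega$ be the resulting compact set of pairs. Some $v_i$ is nonzero, and then $a_i+\eta v_i$ has multiplicity one in $A+B$. This is the first property.

Negating the displacements exchanges $A$ and $B$. An odd map $\Omega\to\mathbb R^m\setminus\{0\}$ therefore induces a map from the projectivization of $d\xi$ to $\mathbb{RP}^{m-1}$. This map pulls the generator back to the tautological class $\omega$, so $\omega^m=0$.

By the projective bundle formula, integrating $\omega^{dk-1+\ell}$ over the fibre gives the degree-$\ell$ component of $w(d\xi)^{-1}$. That component is nonzero by (6). Hence $m\ge dk+\ell=b(k,d)$. ∎
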